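# A Cube-Root Threshold for Scheduling Parallel-Task Jobs with Multiple Resources of Bounded Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks in a computing cluster reserve several resources at once. We study non-preemptive scheduling of parallel-task jobs in the model of Shafiee and Ghaderi, with a fixed number $d$ of resources in place of one. Demands and capacities are integers of size at most $U$, and the objective is the total weighted completion time.

When each task has one admissible machine, we give a deterministic $O(d^{1/3}\log d)$-approximation in time polynomial in the input length $|I|$ and in $U$. For every large fixed $d$, we prove that approximation within $\Omega(d^{1/3}/\log d)$ is strongly NP-hard. This holds even for one machine and one job, which is the makespan problem of Garey and Graham. Thus, with polynomially bounded capacities and one machine per task, the best polynomial-time ratio is $d^{1/3\pm o(1)}$ unless P = NP. For arbitrary placement constraints we obtain the same ratio, for any number of machines, in expected time $|I|^{O_d(\sqrt{\log U})}$.

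## 1 Introduction

A stage of a data-parallel computation consists of many tasks, which a cluster manager runs side by side on shared machines. Shafiee and Ghaderi [1] modeled this with three constraints:

- *packing*: the tasks running on a machine must fit within its capacity;
- *synchronization*: a job ends when its last task ends;
- *placement*: a task may use only some machines, and its duration depends on the machine.

For one resource they gave constant-factor algorithms, including a non-preemptive 24-approximation. They left the case of several resources open. In practice a task reserves cores, memory, accelerators and bandwidth, each counted in whole units. The basic question is how the best achievable ratio grows with the number $d$ of resources.

We answer it, up to logarithmic factors, for non-preemptive schedules with fixed $d$ and polynomially bounded capacities. The answer is $d^{1/3}$. Our algorithm runs in polynomial time when each task has one admissible machine, and in expected quasi-polynomial time otherwise.

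### 1.1 Related Work

For one machine and one job, Garey and Graham [2] showed that list scheduling is a $(d+1)$-approximation. To our knowledge, the best published ratio for fixed $d$ and arbitrary tasks is still linear in $d$.

With equal durations the problem is vector bin packing, whose threshold for fixed $d$ is $\Theta(\log d)$ [3, 4]. Azar, Das and Sun [5] obtain asymptotically near-optimal schedules for arbitrary durations when every demand is a small fraction, of order $1/\log d$, of the capacity. Das and Sun [6] prove hardness under precedence constraints, which our model does not have. Lindermayr, Liu and Megow [7] reduce group completion times to makespan in a polyhedral setting. Deng, Li and Rabani [8] round configuration LPs on unrelated machines with a loss logarithmic in the instance size.

Our proofs borrow several ideas:

- The greedy procedure is a recursive density greedy in the style of [9, 10].
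- Small tasks are handled by aligned placement and an exponential potential, as in [5].
- Synchronization is handled by doubling [11] and a primal-dual job ordering [12].
- Placement is handled by iterating the local lemma, following [13].
- The lower bound uses partition systems [15] and the recursive covering idea of Halperin and Krauthgamer [14]. Its consistency checks on secret shares are inspired by [16].

### 1.2 Main Contributions

All results are for fixed $d$ and non-preemptive schedules.

- **Arbitrary Placement Sets.** We give an $O(d^{1/3}\log d)$-approximation with expected running time $|I|^{O_d(\sqrt{\log U})}$ (Theorem 2).
- **Single-Machine Placement Sets.** We obtain the same ratio deterministically, in time polynomial in $|I|$ and $U$ (Theorem 3).
- **A Nearly Matching Lower Bound.** For large $d$, approximation within $\Omega(d^{1/3}/\log d)$ is strongly NP-hard on one machine (Theorem 4).

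The exponent comes from a balance. At any moment, each resource has only a constant number of tasks whose exact demands matter. So only $O(d^{2/3})$ running tasks matter in more than $d^{1/3}$ resources, and our greedy procedure loses the square root of that number. A $d^{-1/3}$ fraction of the other tasks can be rounded into a short list of templates.

## 2 Formal Problem Statement

**Cluster and Job Model.** Machine $i$ has a positive integer capacity $m_{ir}\le U$ of each resource $r\in[d]$, where $d,U\ge2$. Job $j$ has a weight $w_j>0$ and consists of a set of tasks. Task $g$ has integer demands $a_{gr}\ge0$.

**Placement Constraint.** Task $g$ must run without interruption on one machine $i$ of its placement set. It then takes a positive integer time $p_g^i$. It fits alone on each such machine.

**Packing Constraint.** At all times, the tasks running on machine $i$ demand at most $m_{ir}$ of each resource $r$.

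**Synchronization Constraint and Main Objective.** Let $C_j$ be the time at which the last task of job $j$ ends. We minimize $\sum_jw_jC_j$, and write OPT for the optimum.

Throughout, $\Delta=\lceil d^{1/3}\rceil$ and $b=\lceil\log_2U\rceil$. Hidden constants are absolute, except in $O_d(\cdot)$. On machine $i$, the *size* of task $g$ is $\max_ra_{gr}/m_{ir}$, and its *volume* $v_g^i$ is its size times $p_g^i$. We use two facts.

- **(V1)** The tasks that one machine completes by time $T$ have total volume at most $dT$.
- **(V2)** Tasks of total volume $v$ and lengths at most $T$ can be scheduled on one machine within time $2v+T$. This is the next-fit decreasing-height bound [17], with sizes as widths.

## 3 Packing a Single Machine

Both scheduling algorithms use a routine PACK. Its input is one machine, a power of two $T$, and tasks of length at most $T$ with profits $z_g\ge0$.

In this section we scale all capacities to 1 and round all lengths $p_g$ up to powers of two. A set of tasks is *feasible* if its tasks can run together. A task is *small* if its size is at most $1/4$, and *large* otherwise. A feasible set has at most $3d$ large tasks.

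### 3.1 Nestings

A *nesting* is a rooted forest of tasks in which every root-to-leaf path is feasible, and the children of each task $g$ have total length at most $p_g$. Its *width* is the total length of its roots.

A nesting gives a schedule as long as its width: run the roots consecutively, and run the children of each task consecutively inside it. If we delete a task and let its children take its place, we get a nesting of no larger width.

For a power of two $\Lambda$, the *band* of $g$ is $\lfloor\log_\Lambda p_g\rfloor$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $\Lambda\ge16d$ be a power of two. Given $N$ large tasks, a procedure GREEDY($\Lambda$) returns a nesting of width at most $6T$, in time $(N+1)^{O(d^2\Lambda)}\,\mathrm{poly}(|I|)$. Its profit is at least $z(F)/(16\sqrt k)$ for every nesting $F$ of width at most $5T$ whose paths each meet at most $k$ bands.*

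**Lemma 2.** *Small tasks with $\sum_gp_ga_{gr}\le4T$ for all $r$ can be scheduled within time $64\Delta T$, in polynomial time.*

### 3.2 Templates and a Relaxed Linear Program

A *template* divides the capacity vector among $3d+1$ *lanes*. For each resource $r$ it has a scale $s_r\in\{0,2^{-1},\dots,2^{-b}\}$ and one designated lane. Every other lane receives a multiple of $s_r/(6d)$ that is at most $s_r$. The designated lane receives the remainder, which must be nonnegative. **At most $2\Delta^2$ resources may have $s_r\ne1/2$.**

All templates together have at most $c_d(b+1)^{2\Delta^2}$ lanes, where $c_d$ depends only on $d$. Let $\Lambda_0$ be the least power of two that is at least $16d$. Let $\Lambda_1$ be the least power of two that is at least $\max\{16d,c_d,\sqrt{b+1}\}$. Then there are at most $\Lambda_1^{5\Delta^2}$ lanes.

A large task is *short* if $p_g\le T\Lambda_1^{-5\Delta^2}$, and *long* otherwise. The following LP has a variable $t_\pi\ge0$ for each template, and a variable $x_{g\ell}\ge0$ whenever short task $g$ fits in lane $\ell$:

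$$
\begin{aligned}
\max\ &\textstyle\sum_{g,\ell}z_gx_{g\ell} &&\textbf{(LP)}\\
&\textstyle\sum_\ell x_{g\ell}\le1&&\text{for every short task }g,\\
&\textstyle\sum_gp_gx_{g\ell}\le t_\pi&&\text{for every template }\pi\text{ and lane }\ell\text{ of }\pi,\\
&\textstyle\sum_\pi t_\pi\le4T.
\end{aligned}
$$

To round it, fix an optimal $t$ and take an optimal vertex in $x$. Counting tight constraints shows that the number of fractionally assigned tasks is at most the number of lanes. Run these tasks one at a time, which takes time at most $T$. Then run the templates consecutively, with the integrally assigned tasks in their lanes. This schedule has length at most $5T$ and earns at least the LP value.

### 3.3 Packing Algorithm: PACK

**Step 1: Pack small tasks.** Choose small tasks with $\sum_gp_ga_{gr}\le4T$ for all $r$, earning at least half the maximum possible profit. For this we use the approximation scheme for knapsack with a fixed number of constraints [18]. Schedule them by Lemma 2.

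**Step 2: Pack large tasks.** Repeat the following $512\Delta$ times. Compute three schedules on the unscheduled large tasks, and append the most profitable one:

1. GREEDY($\Lambda_1$) on the long tasks;
2. GREEDY($\Lambda_0$) on the short tasks;
3. the rounded solution of (LP).

### 3.4 Performance Guarantee

**Theorem 1.** *PACK returns a schedule of length $O(\Delta T)$. Its profit is at least half that of any set of tasks that can be completed by time $T$ with the original lengths.*

We first show that templates capture a good fraction of almost every task in a feasible set $S$ of large tasks. For each resource $r$, choose a *top* task of $S$ with the largest demand, and let $\sigma_r$ be one minus that demand. A task of $S$ is *significant* for $r$ if it is the top task or its demand exceeds $\sigma_r/8$.

The tasks other than the top one demand at most $\sigma_r$ in total, so each resource has at most eight significant tasks. A task is *light* in $S$ if it is significant for at most $\Delta$ resources. At most $8d/\Delta\le8\Delta^2$ tasks of $S$ are not light.

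**Lemma 3.** *There is a random subset of $S$ that always fits a template, with at most one task per lane, and contains each light task with probability at least $1/(128\Delta)$.*

*Proof.* Sample each light task independently with probability $q=1/(64\Delta)$. Then:

- (a) delete every sampled task that is significant for the same resource as another sampled task;
- (b) delete everything if, for some $r$, the sampled tasks that are not significant for $r$ demand more than $\sigma_r/2$;
- (c) delete everything if more than $2\Delta^2$ resources have their top task sampled.

Condition on a light task $g$ being sampled. Rule (a) deletes it with probability at most $7\Delta q<1/8$.

If rule (b) applies to $r$, then $\sigma_r>0$ and the sampled insignificant tasks other than $g$ demand more than $3\sigma_r/8$. In units of $\sigma_r/8$, their demand is a sum of independent $[0,1]$ variables with mean at most $8q$. By the Chernoff bound it reaches 3 with probability at most $(8eq/3)^3\le1/(512d)$.

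For rule (c), task $g$ is top for at most $\Delta$ resources. The other sampled tasks are top for at most $qd\le\Delta^2/64$ resources in expectation. So (c) applies with probability at most $1/64$. Altogether $g$ survives with probability at least $1/2$.

Now put the survivors in distinct lanes and fix $r$. Designate the lane of the surviving significant task, or an empty lane if there is none. Let $1-\rho$ be the demand in that lane. Then $\rho\ge\sigma_r$, so the other survivors demand at most $\rho/2$ in total.

Let $s_r$ be the largest scale that is at most $\rho$. Since $\rho=0$ or $\rho\ge1/U$, we have $\rho/2\le s_r\le\rho$. Round the other demands up to multiples of $s_r/(6d)$. Each stays at most $s_r$, and their total grows by at most $\rho/2$. So the designated lane keeps at least $1-\rho$.

Finally, $s_r\ne1/2$ only if the designated task demands more than $1/2$, which makes it the top task. By (c), this happens for at most $2\Delta^2$ resources. ∎

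*Proof of Theorem 1.* The length is at most $64\Delta T+512\Delta\cdot6T$.

Take any schedule of length $T$ and stretch it by a factor 4. The stretched interval of task $g$ contains an interval of the rounded length $p_g$ that starts at a multiple of $p_g$. Any two such intervals are nested or disjoint. So the tasks form a nesting of width at most $4T$. Its small tasks satisfy the constraints of Step 1, which therefore earns at least half their profit.

In a round of Step 2, let $F$ be the nesting of its large tasks that PACK has not yet scheduled. View $F$ as a schedule of length at most $4T$, and split its tasks into three classes.

*Long tasks.* They occupy at most $5\Delta^2+1$ bands of $\Lambda_1$. By Lemma 1, option 1 earns at least a $1/(128\Delta)$ fraction of their profit.

*Short tasks that are light, among the running tasks, for less than half of their duration.* Their total length is at most $2\cdot8\Delta^2\cdot4T=kT$, where $k=64\Delta^2$. In the nesting of these tasks, turn the tasks at levels $k+1,2k+1,\dots$ into roots. The total length of a level is nonincreasing in the level, so the new roots have total length at most $T$. The result has width at most $5T$ and at most $k$ tasks on each path. So option 2 earns at least a $1/(128\Delta)$ fraction of their profit.

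*The other short tasks.* Apply Lemma 3 at every time. Let $t_\pi$ be the expected time for which template $\pi$ is used, and let $p_gx_{g\ell}$ be the expected time that $g$ spends in lane $\ell$. This solution is feasible for (LP). Each task of this class has $\sum_\ell x_{g\ell}\ge1/(256\Delta)$, so option 3 earns at least that fraction of their profit.

Hence each round earns at least $z(F)/(512\Delta)$. After $512\Delta$ rounds, Step 2 has earned at least a $1-1/e$ fraction of the profit of the large tasks in the given schedule. ∎

## 4 Scheduling When Placement Sets Are Arbitrary

We first remove the synchronization constraint.

**Definition 1.** A *$\rho$-test* receives a nonempty set $X$ of tasks and a power of two $T$. It returns either a schedule of $X$ of length at most $\rho T$, or a *certificate*. A certificate is a nonzero vector $z\ge0$ on $X$ such that every subset that can be completed by time $T$ has weight at most $z(X)/2$.

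If some task cannot run within $T$ on any machine, our tests return its indicator vector.

**Lemma 4.** *Polynomially many calls to a $\rho$-test give an $8\rho$-approximation.*

*Proof.* Start with all jobs, residual weights equal to $w$, and a power of two $T$ large enough to run all tasks consecutively. No certificate exists for this $T$. While jobs remain, test their tasks.

- If the test returns a schedule, store it as $\mathcal S_T$ and halve $T$.
- Otherwise let $z_j$ be the sum of the certificate over the tasks of job $j$. Subtract the largest multiple $\theta z$ that keeps the residual weights nonnegative. Remove a job $j$ whose residual weight is zero, and set $T_j=T$.

Finally, run the stored schedules in increasing order of $T$, keeping only the first copy of each task. Job $j$ appears in $\mathcal S_{2T_j}$, so $C_j\le4\rho T_j$.

The subtracted vectors sum to $w$, and $T\ge T_j$ as long as job $j$ remains. Let $C_j^*$ be the optimal completion times. In each subtraction, the jobs with $C_j^*>T$ carry at least half of $z$. Therefore

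$$\sum_jw_jT_j\le\sum_{\text{subtractions}}\theta T\sum_jz_j\le2\sum_{\text{subtractions}}\theta\sum_jz_jC_j^*=2\,\mathrm{OPT}.\qquad∎$$

### 4.1 Scheduling Algorithm: VecPack-1

VecPack-1 applies Lemma 4 to the test below. We call an output of PACK a *configuration*. By (V1), its volume is at most $VT$ for some integer $V=O(d\Delta)$.

**Step 1: Cover every task many times.** Put $q=\lceil\ln|X|\rceil+1$ and $z\equiv1$, and perform $36q$ rounds. In a round, visit the machines in turn. On each, run PACK on the tasks that it can process within $T$ and that have not been taken in this round. If the round earns less than $z(X)/6$, return $z$. Otherwise halve $z_g$ for every task taken.

**Step 2: Reserve a fallback assignment.** For each task $g$, choose $2q$ configurations that contain it. The $q$ in which it has the largest volume are its *covers*. Let $y_{ig}$ be the fraction of the other $q$ that belong to machine $i$, and put $u_{ig}=y_{ig}v_g^i/T$.

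**Step 3: Thin the configurations.** Put $R=36q$, and let $c_1$ be a large absolute constant. While $q>c_1\ln d$, put $B=1000Vq$ and $\epsilon=\sqrt{70\ln B/q}$, and keep a subset of the configurations such that:

- (i) every machine keeps at most $(1+\epsilon)R/2$ of them;
- (ii) for every $i$, the tasks that keep fewer than $(1-\epsilon)q/2$ covers satisfy $\sum_gu_{ig}\le4/B$.

Set the tasks in (ii) aside. Replace $R$ by $(1+\epsilon)R/2$ and $q$ by $\lceil(1-\epsilon)q/2\rceil$. Let every other task retain exactly $q$ covers.

**Step 4: Construct the schedule.** Each machine runs its remaining configurations, with duplicate tasks removed. Assign the tasks that were set aside by rounding $y$, and schedule them by (V2).

### 4.2 Performance Guarantee

**Theorem 2.** *For fixed $d\ge2$ and arbitrary placement sets, VecPack-1 always returns an $O(d^{1/3}\log d)$-approximation. Its expected running time is $|I|^{O_d(\sqrt{\log U})}$.*

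Step 3 relies on the following form of the local lemma, proved in Appendix B.

**Lemma 5.** *Let $B\ge1000$, and let $f_1,f_2,\dots$ be finitely many nonnegative functions of independent fair bits, with $\mathbb Ef_i\le B^{-32}$. Suppose that flipping bit $C$ changes $f_i$ by at most $c_{iC}$, where $(c_{iC})$ is a given rational matrix with all row and column sums at most $B$. Suppose also that expectations conditioned on any partial assignment can be computed in polynomial time. Then bits with $f_i\le4/B$ for all $i$ can be found in expected polynomial time.*

*Proof of Theorem 2.* Suppose a round of Step 1 earns $A$, and some set of profit $A^*$ can be completed by time $T$. Summing Theorem 1 over the machines gives $A\ge(A^*-A)/2$. So if $A<z(X)/6$, then $z$ is a certificate.

If no round fails, the final value of $z(X)$ is at most $|X|(11/12)^{36q}\le e^{-2q}$. So every task was taken at least $2q$ times, and Step 2 is well defined.

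Each machine starts with $36q$ configurations, so $\sum_gu_{ig}\le36V$. Also, $T\sum_iu_{ig}$ is at most the volume of $g$ in any of its covers. Hence every configuration $C$ satisfies

$$\sum_{g\text{ covered by }C}\ \sum_iu_{ig}\le V.$$

In Step 3, $q$ at least halves in each iteration. For large $c_1$, the values of $\epsilon$ therefore sum to at most $1/10$, and $q\le R\le72q$ throughout.

In an iteration, keep each configuration with probability $1/2$. For each machine consider two functions: the indicator that (i) fails, and the sum in (ii). By Hoeffding's inequality, their expectations are at most $36Ve^{-\epsilon^2q/2}\le B^{-32}$. Their bounded differences have row sums at most $R$ and $36Vq$ respectively, and column sums at most $V+1$. Their conditional expectations are weighted sums of binomial tails. So Lemma 5 finds the required subset.

At the end, each machine has $O(\log d)$ configurations, each of length $O(\Delta T)$. They contain every task that was not set aside.

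Under $y$, the tasks set aside put volume at most $T\sum4/B\le T$ on each machine, where the sum is over iterations. Each has volume at most $T$ wherever $y_{ig}>0$. The rounding theorem of [19] turns a fractional assignment into an integral one while adding at most the largest item to each load. So (V2) schedules these tasks within $5T$.

We have an $O(\Delta\log d)$-test, and Lemma 4 gives the ratio. The running time is bounded in Section 7. ∎

## 5 Special Case: Single-Machine Placement Sets

VecPack-2 applies Lemma 4 to the following test, which treats each machine separately.

**Step 1: Check the volume.** If the tasks of the machine have volume at least $2dT$, return their volumes as a certificate.

**Step 2: Pack repeatedly.** While the unscheduled volume exceeds $T$, run PACK with volumes as profits. If it earns less than a quarter of the unscheduled volume, return the volumes of the unscheduled tasks as a certificate. Otherwise append its schedule. Finish with (V2).

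**Theorem 3.** *For fixed $d\ge2$ and single-machine placement sets, VecPack-2 is a deterministic $O(d^{1/3}\log d)$-approximation. Its running time is polynomial in $|I|$ and $U$.*

*Proof.* The certificates are valid by (V1) and Theorem 1. Step 2 makes $O(\log d)$ calls, so this is an $O(\Delta\log d)$-test. The running time is bounded in Section 7. ∎

## 6 Hardness of Approximation

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $d$, it is NP-hard to approximate the non-preemptive problem within $cd^{1/3}/\log d$. This holds on one machine with all numbers polynomially bounded, both when there is one job and when every job has one task.*

Notation in this section is independent of Sections 3–5. For distributions $P,P'$, write $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. The distance Hel is a metric, and it does not increase when a map is applied to both distributions. Also, $\mathrm{Hel}^2$ is at most the Kullback–Leibler divergence in nats.

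### 6.1 A Linear Covering Problem

The following lemma is proved in Appendix C.

**Lemma 6.** *For all fixed $\delta,\eta>0$, a polynomial-time reduction from SAT produces an integer $n\ge2$, an $\mathbb F_2$-vector space $G$ of polynomial cardinality, and a list $\mathcal F$ of linear maps on $G$. For each $\varphi\in\mathcal F$ it also produces an injection $y_\varphi$ from $[n]$ into the target space of $\varphi$. These have the following properties.*

**Yes case.** *There are points $h(v)\in G$, defined for at least $(1-\eta)n$ values $v\in[n]$, such that for every $\varphi$ the points $\varphi(h(v))$ are distinct and lie in the image of $y_\varphi$.*

**No case.** *Every distribution $\mu$ on $G$ satisfies*

$$\sum_h\mu(h)\min\{1,n\mu(h)\}\le400\,\mathrm{Hel}^2(\nu_\mu,\nu_0)+16\delta.\tag{1}$$

*Here $\nu_\mu$ is the law of $(\varphi,\varphi(h))$ and $\nu_0$ is the law of $(\varphi,y_\varphi(v))$, for independent $h\sim\mu$, uniform $\varphi\in\mathcal F$ and uniform $v\in[n]$.*

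Repeated entries of $\mathcal F$ are treated as distinct. Informally, in the No case a distribution concentrated on about $n$ points cannot have nearly uniform images.

### 6.2 Construction of the Instance

**Layers.** Let $D$ be a large integer, and put $K=D^2$, $L=\lceil\log_2D\rceil$ and $\kappa=\lceil D/\sqrt L\rceil$. Apply Lemma 6 with $\delta=1/K$ and $\eta=1/K^2$.

There are $K$ *layers*, divided into $D$ *epochs* of $D$ consecutive layers. Layer $k$ lies in epoch $e(k)$, and $k^\circ=(e(k)-1)D$ counts the layers of earlier epochs. Give the layers of each epoch distinct strings $c(k)\in\{0,1\}^L$.

Fix a graph $\mathcal H$ on the layers with $O(D^3L^{3/2})$ edges such that:

- every epoch is a clique;
- any two disjoint sets of $\kappa$ layers are joined by an edge.

Such a graph exists. Add each edge with probability $4\ln K/\kappa$; the second property then fails with probability at most $K^{2\kappa}e^{-4\kappa\ln K}$. The graph has constant size.

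**Tasks.** For $h\in G$ and $R\in G^L$, define the linear *share map*

$$\mathrm{Sh}_k(h,R)=(R_s+c_s(k)h)_{s\le L}.$$

We apply it entrywise to sequences. The shares of two layers of the same epoch determine $h$.

A *coin vector* $Q_e$ of epoch $e$ consists of a map $\varphi^u\in\mathcal F$ for each $u\le(e-1)D$, and a *pad* $Z_t\in(G\times G^L)^t$ for each layer $t$ of that epoch. Layer $k$ has one task for every tuple

$$(Q_1,\dots,Q_{e(k)};\ v^1,S^1,\dots,v^k,S^k),\qquad v^u\in[n],\quad S^u\in G^L.\tag{2}$$

For such a task, $\varphi^u$ always means the entry of its last coin vector $Q_{e(k)}$. If layer $k$ has $N_k$ tasks, each has length $1/N_k$. Note that $N_{k-1}$ divides $N_k$ and $N_k\ge2N_{k-1}$.

**Constraints.** Tasks of one layer may not overlap. Let $\{t,k\}$ be an edge of $\mathcal H$ with $t<k$. A task $f$ of layer $t$ may overlap a task $g$ of layer $k$ exactly when all of the following hold.

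- **(C1)** Their vectors $Q_1,\dots,Q_{e(t)}$ agree, except possibly in the pads $Z_t$ and $Z_k$.
- **(C2)** $S_s^u(f)=S_s^u(g)$ whenever $u\le t^\circ$ and $c_s(t)=c_s(k)$.
- **(C3)** If $e(t)<e(k)$, then $(S^1(g),\dots,S^t(g))=\mathrm{Sh}_k(Z_t(f)+Z_t(g))$.
- **(C4)** If $e(t)=e(k)$, then $\varphi^u(S_s^u(f)+S_s^u(g))=y_{\varphi^u}(v^u(g))$ whenever $u\le k^\circ$ and $c_s(t)\ne c_s(k)$.

**Resources.** Each layer has its own resource of capacity 1, which each of its tasks uses fully.

By linearity, (C1)–(C4) say that a key computed from $f$ equals a key computed from $g$. For each edge, number the keys that occur by $1,\dots,M$, and create two resources of capacity $M$. If $f$ has key $\alpha$, it demands $(\alpha,M-\alpha)$. If $g$ has key $\alpha'$, it demands $(M-\alpha',\alpha')$. They fit together exactly when $\alpha=\alpha'$.

There are $O(D^3L^{3/2})$ resources. For fixed $D$, the number of tasks and all capacities are polynomial. Multiplying the lengths by $N_K$ makes them polynomially bounded integers.

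### 6.3 Analysis of the Reduction

**Lemma 7.** *In the Yes case, all tasks can be completed by time 2.*

*Proof.* Read the tuples (2) as *addresses*, writing $R^u$ in place of $S^u$. Divide $[0,1)$ into intervals of length $1/N_k$ indexed by the addresses of layer $k$, so that extending an address gives a subinterval. An address is *valid* if $h^u=h(v^u)$ is defined for all $u\le k$.

In the interval of a valid address of layer $k$, run the task obtained by three changes:

1. add $(h^u,R^u)_{u\le k}$ to the pad $Z_k$;
2. replace each $R^u$ by $\mathrm{Sh}_k(h^u,R^u)$;
3. for $u\le k^\circ$, replace $v^u$ by $y_{\varphi^u}^{-1}(\varphi^u(h^u))$.

This map is injective. From the task we recover each $v^u$ by the Yes property, then $h^u$, then $R^u$, and then $Z_k$.

Overlapping tasks come from addresses of which one extends the other. Only a task's own pad is changed, which gives (C1). The share formula gives (C2). In (C3) we have $Z_t(f)+Z_t(g)=(h^u,R^u)_{u\le t}$. In (C4) the two shares sum to $h^u$.

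At most a $K\eta=1/K$ fraction of each layer is left over. These tasks have total length at most 1, and we run them consecutively. ∎

For the rest of the analysis, fix any schedule in the No case.

**Senders and receivers.** Consider a time at which $N$ layers are running. Choose an epoch $e^*$ such that at least $N/2$ of them lie in epochs up to $e^*$, and at least $N/2-D$ lie in later epochs. Call these layers *early* and *late* respectively.

For $s\le L$ and a bit $a$, let $Y_{s,a}$ be the set of late layers $k$ with $c_s(k)=a$. Suppose $|Y_{s,a}|\ge3\kappa$. Then $\mathcal H[Y_{s,a}]$ has a component with at least $\kappa$ vertices. Otherwise some union of components would have between $\kappa$ and $2\kappa$ vertices and no edge to the rest. This component misses fewer than $\kappa$ vertices of $Y_{s,a}$, and we call it a *giant*.

An early layer is *good* if it has a neighbor in every giant. A late layer $k$ is *good* if, for every $s$, it lies in a giant of $Y_{s,c_s(k)}$. At most $2L\kappa$ early layers and $6L\kappa$ late layers are not good.

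A good layer that is not the first good layer of its epoch is a *sender* if it is early, and a *receiver* if it is late. So there are at least $N/2-W$ senders and at least $N/2-W$ receivers, where

$$W=6L\kappa+2D=O(D\sqrt L).$$

Let $t$ be a sender running task $f$, and let $f'$ be the task of an earlier good layer of its epoch. Define its *history* by

$$(h^u,R^u)_{u\le t}=Z_t(f)+Z_t(f').$$

By (C1), all running layers of that epoch other than $t$ agree on $Z_t$. So the history depends only on the running tasks of layers $1,\dots,t$.

**Lemma 8.** *Let $g$ be the task of a receiver $k$ at this time. Then:*

1. *its vectors $Q_1,\dots,Q_{e(t)}$ are those of $f$, with $Z_t(f)$ replaced by $Z_t(f')$;*
2. *$S^u(g)=\mathrm{Sh}_k(h^u,R^u)$ for all $u\le t$;*
3. *$\varphi^u(h^u)=y_{\varphi^u}(v^u(g))$ for all $u\le t$, where $\varphi^u$ is the map of $g$. Moreover, $h^u$ is the same for all senders $t\ge u$.*

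*Proof.* Fix $s$, and consider the giant of $Y_{s,c_s(k)}$. By (C1) and (C2), its tasks agree on $Q_1,\dots,Q_{e^*}$ and on $S_s^u$ for $u\le e^*D$. The layers of $f$ and $f'$ both have neighbors in it. Condition (C1) on these two edges gives item 1. Condition (C3) on the edge at $t$ then gives coordinate $s$ of item 2.

The same argument applies to an earlier good layer $k'$ of the epoch of $k$, running task $g'$. Choose $s$ with $c_s(k)\ne c_s(k')$. Then $h^u=S_s^u(g)+S_s^u(g')$, and item 3 follows from (C4). ∎

Let $q_{tk}$ be the total time during which $t$ is a sender and $k$ is a receiver.

**Lemma 9.** *For every $k$, $\sum_tq_{tk}^2=O(\log K)$.*

*Proof.* Choose a uniform task $g$ of layer $k$, and a uniform time in its execution. The event $E_t$ that $t$ is a sender and $k$ a receiver has probability $q_{tk}$. For $t\le k^\circ$, define from $g$

$$\sigma_t=(Q_1,\dots,Q_{e(t)},S^1,\dots,S^t),\qquad x^t=(\varphi^t,v^t),\qquad\Gamma_t=(\sigma_t,x^{<t}).$$

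Put $F=|\mathcal F|$. Then $\sigma_t$ takes $N_t/n^t$ values, and $(\sigma_t,x^{\le t})$ is uniform on $N_tF^t$ values.

Let $J$ be the largest $t$ for which $E_t$ occurs, or $0$ if there is none. Lemma 8 supplies $h^1,\dots,h^J$ with two properties.

- **(P1)** For $t\le J$, we have $\varphi^t(h^t)=y_{\varphi^t}(v^t)$. In particular, $(h^t,\varphi^t)$ determines $x^t$.
- **(P2)** On $E_t$, the pair $(\sigma_t,h^{\le t})$ takes at most $4N_t$ values.

Property (P2) holds because this pair is determined by the running tasks of layers $1,\dots,t$, and those layers have at most $4N_t$ start and end times. This is where non-preemption is used.

*An upper bound from entropy.* Condition on $J=j\ge1$, an event of probability $\beta_j$. Writing $H$ for entropy under this conditioning, we have $H(\sigma_j,x^{\le j})\ge\ln(\beta_jN_jF^j)$. Hence

$$H(x^{\le j}\mid\sigma_j)\ge j\ln(nF)-\ln(1/\beta_j).$$

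By (P1) and (P2), we also have

$$H(\varphi^{\le j}\mid\sigma_j,h^{\le j})\ge j\ln F-\ln(4/\beta_j).$$

For $t\le j$, put

$$a_t=\ln F-H(\varphi^t\mid\Gamma_t,h^t),\qquad b_t=\ln(nF)-H(x^t\mid\Gamma_t).$$

Now $\Gamma_t$ is a function of $(\sigma_j,x^{<t})$, and $(\Gamma_t,h^t)$ is a function of $(\sigma_j,h^{\le j},\varphi^{<t})$. The chain rule therefore gives

$$\sum_{t\le j}(a_t+b_t)\le\ln(4/\beta_j^2).$$

Let $\mu$ be the law of $h^t$ given $J=j$ and $\Gamma_t$. Averaged over $\Gamma_t$, the divergence of the conditional law of $(h^t,\varphi^t)$ from $\mu\times\text{uniform}$ is $a_t$. The average divergence of the conditional law of $x^t$ from uniform is $b_t$. By (P1) and the triangle inequality, the average of $\mathrm{Hel}^2(\nu_\mu,\nu_0)$ is at most $2(a_t+b_t)$.

Remove the conditioning on $J$, and set $A_t=\mathbb E[\mathbf 1_{J\ge t}\min\{1,n\mu(h^t)\}]$. By (1),

$$\sum_tA_t\le800\sum_j\beta_j\ln(4/\beta_j^2)+16\delta K=O(\log K).\tag{3}$$

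*A lower bound from counting.* Let $\mathcal O$ be the set of values $o=(j,\gamma,h)$ that $(J,\Gamma_t,h^t)$ takes on $E_t$. Using $\min\{1,x\}\ge x/(1+x)$ and Cauchy–Schwarz,

$$A_t\ge\sum_{o\in\mathcal O}\frac{\Pr(o)^2}{\Pr(o)+\Pr(j,\gamma)/n}\ge\frac{q_{tk}^2}{1+\sum_{o\in\mathcal O}\Pr(j,\gamma)/n}.$$

By (P1) and (P2), at most $4N_tF^{t-1}$ pairs $(\gamma,h)$ occur in $\mathcal O$. For each of them, $\sum_j\Pr(j,\gamma)\le\Pr(\gamma)=n/(N_tF^{t-1})$. So $A_t\ge q_{tk}^2/5$, and (3) finishes the proof. ∎

*Proof of Theorem 4.* The tasks have total length $K$. In the No case, suppose at least half of this processing is done by time $\tau$. The average number of running layers on $[0,\tau]$ is then at least $K/(2\tau)$.

If $\tau\le K/(8W)$, then convexity, Cauchy–Schwarz and Lemma 9 give

$$\frac{K^2}{64\tau}\le\tau\Big(\frac K{4\tau}-W\Big)^2\le\sum_{t,k}q_{tk}\le O\big(K\sqrt{K\log K}\big).$$

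So $\tau=\Omega(D/\sqrt L)$. The same bound holds if $\tau>K/(8W)$.

With all tasks in one job, the optimum is at most 2 in the Yes case and $\Omega(D/\sqrt L)$ in the No case. With each task as its own job, weighted by its length, the two bounds are $2K$ and $\Omega(KD/\sqrt L)$.

Finally, choose $D=\Theta(d^{1/3}/\sqrt{\log d})$ so that at most $d$ resources are used. Then $D/\sqrt L=\Omega(d^{1/3}/\log d)$. ∎

## 7 Complexity of Algorithms

For fixed $d$, every step takes polynomial or expected polynomial time, except GREEDY($\Lambda_1$) on the long tasks. With $N$ long tasks, that call costs $(N+1)^{O_d(\sqrt b)}\,\mathrm{poly}(|I|)$, since $\Lambda_1=O_d(\sqrt b)$.

In VecPack-1 we use $N\le|I|$, which gives the bound of Theorem 2.

In VecPack-2, PACK receives tasks of total volume less than $2dT$. A long task has volume more than $T\Lambda_1^{-5\Delta^2}/8$, so $N\le16d\Lambda_1^{5\Delta^2}$. The call therefore costs $\exp(O_d(\sqrt b\log2b))\,\mathrm{poly}(|I|)$, which is $U^{o(1)}\mathrm{poly}(|I|)$. This gives the bound of Theorem 3.

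## 8 Conclusions

For fixed $d$ and polynomially bounded capacities, non-preemptive scheduling with single-machine placement sets has polynomial-time approximation threshold $d^{1/3\pm o(1)}$, unless P = NP. This includes the makespan problem of Garey and Graham. With arbitrary placement sets, the same exponent is optimal for randomized quasi-polynomial time, unless NP has such algorithms.

Our upper and lower bounds differ by a factor $O(\log^2d)$. We have not obtained the ratio in polynomial time for arbitrary placement sets or for exponentially large capacities. The running times also grow quickly with $d$, so a practical algorithm with a sublinear ratio remains a worthwhile goal.

## Appendix A: Proofs Related to PACK

### A.1 Proof of Lemma 1

We run the procedure below separately on the even bands and on the odd bands, and keep the better result. This loses a factor 2.

**Bundles and slots.** A *bundle* is a nesting with one root and all tasks in one band. It has at most $3d$ levels, each with fewer than $\Lambda$ tasks.

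A *slot* $(P,\ell)$ consists of a feasible set $P$ and a length $\ell$. A nesting *suits* the slot if its bands are below all bands of $P$, and each of its paths is feasible together with $P$.

Suppose a bundle is placed in the slot. Each of its tasks $f$ that is not filled by its children *opens* a new slot. The new set is $P$ together with the path to $f$, and the new length is the unfilled length of $f$.

**The procedure.** FILL receives a list of slots and a set of available tasks, and treats the slots in turn. It works on $(P,\ell)$ while the roots placed there have total length less than $(1-1/\Lambda)\ell$ and some bundle of unused tasks suits it. For every such bundle, it tentatively calls FILL on the slots that the bundle opens, using the other unused tasks. It commits the bundle and recursive output with the largest total profit per unit of root length.

We start with the slot $(\emptyset,5T)$, so the output has width at most $6T$. A slot opened in band $a$ has length at least $\Lambda^a$. By parity, the tasks placed in it are shorter than $\Lambda^{a-1}$, so it never overflows. There are $(N+1)^{O(d\Lambda)}$ bundles and the recursion depth is $O(d)$, which gives the running time.

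**Claim.** Suppose the available tasks contain disjoint nestings, one for each slot, of total profit $W$. Suppose each suits its slot, has width at most the length of the slot, and meets at most $k$ bands on every path. Then FILL earns $A\ge W/(8\sqrt k)$.

We may assume $k\le3d$, and we use induction on $k$. Delete from these nestings all tasks that FILL commits. The remaining profit is $W'\ge W-A$. Split what remains into maximal bundles. Let $W_i'$ be the profit of the bundles at depth $i$ in the resulting forest of bundles.

A bundle at depth $i$ was a candidate in every iteration for its slot. The tasks below it were always available, and they suit the slots that it opens. By induction, its recursive call earned at least a $1/(8\sqrt{k-i})$ fraction of their profit. In each slot, the bundles at depth $i$ have total root length at most $\ell$. Comparing densities gives

$$A\ge\Big(1-\frac1\Lambda\Big)\Big(W_i'+\frac{W_{>i}'}{8\sqrt{k-i}}\Big),$$

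where the last term is absent if $i=k$.

Average this over $i=1,\dots,s$, where $s=\lceil\sqrt k\rceil$. Inside the second bracket, a depth at most $s$ gets coefficient at least $1/s\ge1/(8\sqrt k-2)$. By convexity, a larger depth gets at least $1/(8\sqrt{k-s/2})\ge1/(8\sqrt k-2)$. Since $\Lambda-1\ge8\sqrt k$,

$$W-A\le W'\le\frac\Lambda{\Lambda-1}(8\sqrt k-2)A\le(8\sqrt k-1)A.\qquad∎$$

### A.2 Proof of Lemma 2

Insert the tasks into $[0,64\Delta T)$ in nonincreasing order of length. Task $g$ may start only at a multiple of $p_g$, so the current loads are constant on each candidate interval. Consider the potential

$$\Psi=\sum_r\ \prod_{g\text{ not inserted}}\Big(1+\frac{p_ga_{gr}}{4T}\Big)\cdot\operatorname*{avg}_\theta\prod_{g\text{ running at }\theta}(1+8\Delta a_{gr}).$$

Initially $\Psi\le ed$. For $a\le1/4$ we have $1+8\Delta a\ge(2\Delta)^{4a}$. So if a resource has load above $3/4$ at time $\theta$, its second product exceeds $8d$. While $\Psi\le ed$, at least half of the candidate intervals therefore have all loads at most $3/4$, and the next task $g$ fits in them.

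Place $g$ in a uniformly random such interval. Each time is covered with probability at most $p_g/(32\Delta T)$. In expectation, the average for resource $r$ grows by a factor at most $1+p_ga_{gr}/(4T)$. So some choice does not increase $\Psi$. The loads have polynomially many breakpoints, so we can find that choice in polynomial time. ∎

## Appendix B: Proof of Lemma 5

We use the theorem of Moser and Tardos [20]. Suppose bad events $E$, determined by independent variables, have weights $x_E\in(0,1)$ with $\Pr(E)\le x_E\prod(1-x_{E'})$. The product is over the other events that share a variable with $E$. Then resampling avoids all bad events after at most $\sum x_E/(1-x_E)$ steps in expectation.

Let $s_0$ be the least integer with $2^{s_0}\ge B^{10}$. For $s\ge s_0$, define

$$P_{is}=\{C:c_{iC}\ge2^{-s}\},\qquad n_{is}=|P_{is}|,\qquad M_{is}=\mathbb E[f_i\mid\text{the bits in }P_{is}].$$

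After polynomially many values of $s$ we have $M_{is}=f_i$. The row sums give $\sum_s2^{-s}n_{is}\le2B$. The column sums show that a bit lies in $P_{is}$ for at most $B2^s$ values of $i$.

The bad events are $M_{is_0}>1/B$ and, for $s>s_0$,

$$M_{is}-M_{i,s-1}>B^{-2}2^{-s}(n_{is}+2^{s/2}).$$

If none occurs, then $f_i\le1/B+B^{-2}(2B+1)\le4/B$.

Give event $(i,s)$ the weight $8^{-s}$. The events that involve any one bit have total weight at most $\sum_{s\ge s_0}B4^{-s}\le2B^{-19}$. So it suffices to bound the probability of event $(i,s)$ by

$$8^{-s}\exp(-4B^{-19}n_{is}).\tag{4}$$

For $s=s_0$, Markov's inequality gives probability at most $B^{-31}$. Since $n_{is_0}\le2B^{11}$, the quantity (4) is at least $B^{-30}/16$.

For $s>s_0$, condition on the bits of $P_{i,s-1}$. Each new bit changes $M_{is}$ by less than $2^{1-s}$. McDiarmid's inequality bounds the probability by $\exp(-B^{-4}(n_{is}+2^{s/2})/2)$. This is at most (4), because $s\ge100$ and $B^{-4}2^{s/2}\ge2^{s/10}\ge2s\ln8$. ∎

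## Appendix C: Proof of Lemma 6

We use two published theorems.

- Håstad [21]: for every $\epsilon>0$, it is NP-hard to distinguish systems of three-variable equations over $\mathbb F_2$ in which a $1-\epsilon$ fraction can be satisfied from those in which at most $2/3$ can.
- Raz [22]: if a two-prover game has answer sets of bounded size and value bounded away from 1, then its $u$-fold parallel repetition has value $2^{-\Omega(u)}$.

**Making the system regular.** Let $\epsilon\le1/10$. Take three copies $x_1,x_2,x_3$ of each variable, forming three *parts*. Replace each equation $x+y+z=c$ by

$$x_1+y_2+z_3=c,\qquad y_1+z_2+x_3=c,\qquad z_1+x_2+y_3=c.$$

If all three hold, then setting each original variable to the sum of its copies satisfies the original equation. So in the No case every assignment violates at least $1/9$ of the new equations. Let there be $N$ of them.

Let $Q=2^m$ be the least power of two that is at least $N^3/\epsilon$. Replace each variable $x$ of degree $d_x$ by $d_x$ clones. Replace each equation on $x,y,z$ by $\lfloor Q/(d_xd_yd_z)\rfloor$ copies on every triple of their clones. Each equation yields between $(1-\epsilon)Q$ and $Q$ equations. Each part now has $N$ variables, each of degree at most $Q$. Add arbitrary equations across the three parts until all degrees equal $Q$.

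In the Yes case, a $1-2\epsilon$ fraction of the $NQ$ equations can be satisfied. In the No case, choosing a random clone of each variable shows that every assignment violates at least a $(1-\epsilon)/9\ge1/10$ fraction.

Consider the following game. One prover receives a random equation and answers with three bits that satisfy it. The other receives one of its variables at random and answers with a bit. They win if they agree. In the No case the value is at most $29/30$. Choose $u$ so that the repeated game has value at most $\delta$, and then choose $\epsilon\le\eta/(2u)$.

**The linear maps.** Name the variables by bit strings. At each variable, number its $Q$ equations by the elements of $\mathbb F_2^m$. An equation is then described by three names, three numbers and its right-hand side. Put $n=(NQ)^u$, and identify $[n]$ with the $u$-tuples of equations.

A point of $G$ lists three names, three numbers and three bits for each of $u$ coordinates. There are two kinds of maps.

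- The map $\varphi_0$ replaces the three bits of each coordinate by their sum. Its injection lists the descriptions of the $n$ tuples.
- For $a\in\{1,2,3\}^u$ and $\Xi\in\mathbb F_2^{um\times u}$, put $\varphi_{a,\Xi}(h)=(w,\iota+\Xi\lambda)$. Here $w$, $\iota$ and $\lambda$ are the names, numbers and bits of $h$ in the positions $a$. Its injection lists the $n$ pairs $(w,y)$ in which $w$ names variables of the parts $a$ and $y\in\mathbb F_2^{um}$.

The list $\mathcal F$ contains each $\varphi_{a,\Xi}$ once, and equally many copies of $\varphi_0$. Both $G$ and $\mathcal F$ have polynomial size.

**Yes case.** Fix an assignment that satisfies a $1-2\epsilon$ fraction. For a tuple $v$ of satisfied equations, let $h(v)$ list its names, its numbers and the assigned bits. There are at least $(1-\eta)n$ such tuples. The map $\varphi_0$ returns the description of $v$. From $\varphi_{a,\Xi}(h(v))$ we recover $w$, then $\lambda$ from the assignment, then $\iota$, and hence $v$.

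**No case.** For each map, consider the squared Hellinger distance between the image of $\mu$ and the uniform law on the image of its injection. Let $\epsilon_0$ be this quantity for $\varphi_0$, and let $\epsilon_1$ be its average over the other maps. Then $\mathrm{Hel}^2(\nu_\mu,\nu_0)=(\epsilon_0+\epsilon_1)/2$.

Obtain $\mu^*$ from $\mu$ by rescaling the $\varphi_0$-fiber of each tuple to mass $1/n$ and deleting all other mass. On a fiber of mass zero, distribute the mass arbitrarily. Then $\mathrm{Hel}^2(\mu,\mu^*)=\epsilon_0$.

Put $A^*=n\sum_h\mu^*(h)^2$. If $\mu(h)>4\mu^*(h)$, then $\mu(h)\le4(\sqrt{\mu(h)}-\sqrt{\mu^*(h)})^2$. Splitting the sum according to this condition gives

$$\sum_h\mu(h)\min\{1,n\mu(h)\}\le16A^*+4\epsilon_0.\tag{5}$$

The distribution $\mu^*$ is a randomized strategy for the first prover. Fix $(a,w)$. Let $\mu_\iota$ be the law of $\lambda$ given the tuple with numbers $\iota$ at $w$, and let $\bar\mu$ be the average of these laws. For uniform $\Xi$ and $y$, put

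$$X=n\Pr_{h\sim\mu^*}[\varphi_{a,\Xi}(h)=(w,y)]=\sum_\lambda\mu_{y+\Xi\lambda}(\lambda).$$

Any three distinct vectors $(1,\lambda)$ over $\mathbb F_2$ are linearly independent. So the summands are three-wise independent variables in $[0,1]$. It follows that

$$\mathbb EX=1,\qquad\operatorname{Var}X=\mathbb E_\iota\|\mu_\iota\|_2^2-\|\bar\mu\|_2^2,\qquad\mathbb E(X-1)^3\le\operatorname{Var}X.$$

Since $(\sqrt X+1)^2\le2(X-1)+4$, Cauchy–Schwarz gives

$$(\operatorname{Var}X)^2\le\mathbb E(\sqrt X-1)^2\cdot\mathbb E\big[(X-1)^2(\sqrt X+1)^2\big]\le6\operatorname{Var}X\cdot\mathbb E(\sqrt X-1)^2.$$

Thus $\operatorname{Var}X\le6\,\mathbb E(\sqrt X-1)^2$. Now average over $(a,w)$.

- The average of $\mathbb E_\iota\|\mu_\iota\|_2^2$ is at least $A^*$, because merging atoms cannot decrease a sum of squares.
- The average of $\|\bar\mu\|_2^2$ is at most $\delta$. It is the winning probability when the second prover answers according to $\bar\mu$.
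- The average of $\mathbb E(\sqrt X-1)^2$ is the analogue of $\epsilon_1$ for $\mu^*$. By the triangle inequality it is at most $2(\epsilon_0+\epsilon_1)$.

Hence $A^*\le\delta+12(\epsilon_0+\epsilon_1)$. By (5), the left side of (1) is at most $16\delta+196(\epsilon_0+\epsilon_1)$, which proves (1). ∎
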